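# Greedy Sparse Learning Without the Independence Assumption: Feedback and Nonlinearities of Unbounded Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for greedy adaptive algorithms usually assume either a Restricted Isometry Property (RIP) or independence of successive regressors. In a filter, successive regressors share almost all of their input samples. This paper proves that $s$ times a polylogarithmic number of observations nevertheless gives the RIP of order $s$ in two general settings. In the first, the input is any bounded martingale difference sequence, so its law may depend arbitrarily on past inputs, outputs and estimates. In the second, the regressors are arbitrary monomials in a stream of random bits or, more generally, functions with absolutely convergent Walsh series. The bound involves neither the order of the nonlinearity nor its memory. Both results follow from a new chaining inequality for martingales. A counterexample shows that arguments based on the laws of individual Gram entries cannot get below order $s^2$. As an application, a distributed greedy scheme is shown to converge linearly to a nearly optimal error floor.

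**Index Terms:** Compressed sensing, adaptive filters, distributed systems, nonlinear system identification, martingales.

## I. Introduction

Chouvardas, Mileounis, Kalouptsidis and Theodoridis [1] proposed greedy algorithms with which a network learns an $s$-sparse vector in $\mathbb R^m$. Their batch analysis assumes the RIP. Their mean analysis assumes temporally independent regressors, which a delay line does not provide. Their steady-state bound contains the exponentially weighted isometry constant of [2], whose size is left undetermined. They also name nonlinear systems as a goal. Behind all of this lies one question: how many observations are needed when the regressors come from a single running input?

For independent bounded isotropic rows, $s\,\mathrm{polylog}(m)$ observations suffice [3]. For a linear delay line with i.i.d. input, the dependence on $s$ was reduced from $s^2$ [4] to $s^{3/2}$ [5], and then to $s$ by Krahmer, Mendelson and Rauhut [6]. The method of [6] needs measurements that are linear in a vector with independent entries. It was extended in [7] to entries that are conditionally independent given an underlying process, which excludes feedback from the input to that process. For Volterra filters, Kekatos and Giannakis [8] obtained $s^2\log m$ at order two and noted that higher orders present difficulties.

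This paper gives bounds that are linear in $s$, up to logarithms, in two further settings.

- **Feedback.** Let a bounded matrix be filled in batches, with at most one entry of each batch in any row or column. If each batch has conditional mean zero, the Gram matrix is nearly diagonal on sparse vectors (Theorem 1). The positions and the law of a batch may be chosen by an adversary who sees the past. No independence, stationarity or mixing is assumed.
- **Unbounded order.** Any $m$ distinct monomials in a random sign sequence, sampled at any $n\ge s\,\mathrm{polylog}(mn)$ instants, give the RIP (Theorem 2). The constants and the exponent of the logarithm are absolute. The result extends to non-polynomial features with infinite memory (Corollary 2).

The common difficulty is that the metric needed for chaining depends on the input itself. We chain instead along conditional means of the worst-case sparse vector, given the past and a few of its coordinates. The noncommutative Stein inequality controls the resulting error. Sampling coordinates is Maurey's method, as used in [3], [6], and chaining over predictable sequences follows [9]. Other borrowed tools are credited where they appear.

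Section II gives the models and the algorithm. Section III states the isometry results, and Section IV the convergence theorem. The proofs are in the appendices.

*Notation:* $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm of a matrix. $C$ is an absolute constant that may change between occurrences. The operator $\mathcal T_s$ keeps the $s$ entries of largest magnitude. Throughout, $m,n,s$ are positive integers, $0<\delta\le1$, and $L$ is any real number with $L\ge4\log(2mn)$.

## II. Problem Formulation

Node $k\in\{1,\dots,N\}$ observes
$$y_k(t)=\boldsymbol a_k(t)^T\boldsymbol h_*+v_k(t),$$
where $\boldsymbol h_*\in\mathbb R^m$ is $s$-sparse.

### A. The Regressor Models

**Model F (feedback).** Order the pairs $(t,k)$ lexicographically, and fix a filtration indexed by them. At step $(t,k)$, node $k$ generates a vector $\boldsymbol\xi_k(t)\in[-1,1]^m$ with conditional mean zero given the past. Its regressor is
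$$a_{k,j}(t)=\xi_{k,j}(t-j),\qquad j=0,\dots,m-1.$$

When the components of $\boldsymbol\xi_k(t)$ are equal, this is an ordinary delay line. Its input power and distribution may be set from anything the network has seen. In general, each tap may also multiply its input sample by an arbitrary bounded function of the history preceding that sample.

**Model W (Walsh monomials).** The variables $x_{k,\beta}(t)$, $\beta=1,2,\dots$, are independent fair signs, and
$$a_{k,j}(t)=\prod_{(i,\beta)\in S_j}x_{k,\beta}(t-i),$$
where $S_1,\dots,S_m$ are distinct finite sets of arbitrary size and diameter.

### B. The Greedy Scheme

Table I uses the cooperative proxy of [1], normalized by the diagonal. The thresholded proxy itself serves as the next estimate, as in iterative hard thresholding [10], so the LMS step of [1] is not used. The forgetting factor is $\zeta\in(0,1]$. The weights $w_{r,k}\ge0$ are supported on the neighborhood of $k$ and sum to one.

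**Table I.** The scheme at node $k$. All quantities start at zero.

| Step | Operation at time $t\ge1$ |
|---|---|
| 1 | $\boldsymbol R_k\leftarrow\zeta\boldsymbol R_k+\boldsymbol a_k(t)\boldsymbol a_k(t)^T$, $\ \boldsymbol p_k\leftarrow\zeta\boldsymbol p_k+\boldsymbol a_k(t)y_k(t)$, $\ z(t)=\zeta z(t-1)+1$ |
| 2 | $\bar{\boldsymbol R}_k=\sum_rw_{r,k}\boldsymbol R_r/z(t)$, $\ \bar{\boldsymbol p}_k=\sum_rw_{r,k}\boldsymbol p_r/z(t)$, $\ \bar{\boldsymbol D}_k=\operatorname{diag}\bar{\boldsymbol R}_k$ |
| 3 | $\boldsymbol h_k(t)=\mathcal T_s\big(\boldsymbol h_k(t-1)+\bar{\boldsymbol D}_k^{-1}(\bar{\boldsymbol p}_k-\bar{\boldsymbol R}_k\boldsymbol h_k(t-1))\big)$ |

The estimate is left unchanged when $\bar{\boldsymbol D}_k$ is singular.

## III. Restricted Isometry Analysis

### A. The Feedback Case

**Definition 1.** An $n\times m$ random matrix $\Phi=\sum_{u=1}^T\Delta_u$, with $T\le mn$, is a *causal array* if there are a filtration $(\mathcal F_u)$ and pairwise disjoint sets of positions $\mathcal B_u$ such that:

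1. $\mathcal B_u$ is $\mathcal F_{u-1}$-measurable and has at most one position in each row and each column.
2. $\Delta_u$ is $\mathcal F_u$-measurable, is supported on $\mathcal B_u$, and has entries in $[-1,1]$.
3. $\mathbb E[\Delta_u\mid\mathcal F_{u-1}]=0$.

**Theorem 1.** *Let $\Phi$ be a causal array with columns $\phi_j$, and let $n\ge C\delta^{-2}sL^{17}$. With probability at least $1-e^{-L^2}$, every $s$-sparse $c$ satisfies*
$$\Big|\|\Phi c\|^2-\sum_jc_j^2\|\phi_j\|^2\Big|\le\delta n\|c\|^2.\tag{1}$$

The proof is given in Appendix B. Whenever the column energies are of order $n$, (1) is the RIP for the matrix with normalized columns.

### B. The Nonlinear Case

Let $(x_u)_{u\in\mathbb Z}$ be independent fair signs, and put $\chi_S(t)=\prod_{i\in S}x_{t-i}$.

**Theorem 2.** *Let $S_1,\dots,S_m$ be distinct finite subsets of $\mathbb Z$, let $\Omega$ be any set of $n$ integers, and let $\Phi=(\chi_{S_j}(t))_{t\in\Omega,\,j\le m}$. If $n\ge C\delta^{-2}sL^{10}$, then with probability at least $1-e^{-L^2}$, every $s$-sparse $c$ satisfies*
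$$(1-\delta)n\|c\|^2\le\|\Phi c\|^2\le(1+\delta)n\|c\|^2.$$

The proof is given in Appendix C.

*Remark 1.* Singletons $S_j$ give partial Toeplitz matrices, and widely spaced instants give subsampled Hadamard matrices. For these two special cases, [6] and [3] have fewer logarithms. Every RIP matrix needs order $s\log(m/s)$ rows [11], so both theorems are optimal up to logarithmic factors.

### C. Weighted Network Statistics

Let $\omega(k,t)\in[0,1/n]$ be finitely many deterministic weights that sum to one. Put
$$\hat{\boldsymbol R}=\sum_{k,t}\omega(k,t)\boldsymbol a_k(t)\boldsymbol a_k(t)^T.$$
Write $p=17$ for Model F and $p=10$ for Model W.

**Corollary 1.** *In either model, let $n\ge C\delta^{-2}sL^p$. With probability at least $1-e^{-2L}$,*
$$|c^T(\hat{\boldsymbol R}-\operatorname{diag}\hat{\boldsymbol R})c|\le\delta\big(\|c\|^2+\|c\|_1^2/s\big)\quad\text{for all }c\in\mathbb R^m.$$

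The *Walsh norm* of a function of the signs is the sum of the absolute values of its coefficients in the monomial basis.

**Corollary 2.** *Replace the monomials of Model W by any $m$ functions of Walsh norm at most $K$, and let $\boldsymbol R=\mathbb E[\boldsymbol a_k(t)\boldsymbol a_k(t)^T]$. If $n\ge C\delta^{-2}sL^{10}$, then with probability at least $1-e^{-L}$,*
$$|h^T(\hat{\boldsymbol R}-\boldsymbol R)h|\le\delta\big(h^T\boldsymbol Rh+K^2\|h\|_1^2/s\big)\quad\text{for all }h\in\mathbb R^m.$$

Both are proved in Appendix D.

*Remark 2.* The Walsh norm is submultiplicative. The uniform input $\sum_\beta2^{-\beta}x_{k,\beta}(t)$ has norm one, so every Volterra monomial in it has norm at most one. Corollary 2 also covers inputs colored by absolutely summable filters, entire functions of such inputs, and Boolean decision trees in the signs. For a tree, $K$ is at most the number of leaves.

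Boundedness alone would not suffice. Majorities over two disjoint windows are orthonormal, but both are likely to be constant over $n$ consecutive instants if the windows are long enough.

### D. A Quadratic Barrier

**Proposition 1.** *Let $s\ge4$ be a power of two and let $n\le s^2/2$. There is a random sign matrix with $n$ rows and fewer than $3s$ columns such that:*

1. *the entrywise product of any two distinct columns consists of $n$ independent fair signs;*
2. *the columns are linearly dependent with probability at least $1-se^{-s/6}$.*

The proof is given in Appendix D. Each Gram entry of this matrix has exactly the law it would have with independent entries. The example also shows that the row condition in Definition 1 cannot be dropped, even if entries that share a row and a batch are conditionally uncorrelated.

## IV. Convergence Analysis

**Assumptions 1.**

1. The regressors follow Model F or Model W.
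2. Given all regressors up to time $t$ and all lexicographically earlier noise terms, $\mathbb E[e^{\lambda v_k(t)}\mid\cdot\,]\le e^{\lambda^2\sigma^2/2}$ for all real $\lambda$.

**Theorem 3.** *Let Assumptions 1 hold, let $\rho\in(0,1]$, and let $n\ge C\rho^{-2}sL^p$. Fix a node $k$, an integer $J\ge1$, and a time $t_0$ with $z(t_0)/\max_rw_{r,k}\ge n$. With probability at least $1-2Je^{-L}$, the following holds. If the diagonal entries of $\bar{\boldsymbol D}_k$ are at least $\rho$ for $t_0<t\le t_0+J$, then*
$$\|\boldsymbol h_k(t_0+J)-\boldsymbol h_*\|\le2^{-J}\|\boldsymbol h_k(t_0)-\boldsymbol h_*\|+\frac{C\sigma}{\rho}\sqrt{\frac{sL}{n}}.$$

The proof is given in Appendix D.

*Remark 3.* In Model W, one may take $\rho=1$. In Model F, the only excitation condition is a lower bound on the measured power at each tap. With uniform weights, $z(t)/\max_rw_{r,k}$ is the effective window length times the size of the neighborhood, so no single node needs enough data of its own. The same proof covers batch operation with fixed, network-averaged statistics, where $n$ is the total number of observations.

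## V. Conclusions

Up to logarithmic factors, sparse learning from overlapping regressors needs no more observations than learning from independent ones. This was shown for bounded, conditionally centered inputs under arbitrary feedback, and for nonlinear features of bounded Walsh norm. The powers of the logarithm have not been optimized. Nonlinear dictionaries that differ between nodes, and inputs with a nonzero conditional mean, are not covered.

## Appendix A: A Chaining Inequality

Three known results are used. Here $\mathbb E_u$ denotes conditional expectation along an increasing filtration.

**Fact 1** (matrix Hoeffding inequality [12]). If $X_1,\dots,X_k$ are independent centered $d\times T$ matrices of norm at most $2$, then $\mathbb P(\|\sum X_i\|>y\sqrt k)\le(d+T)e^{-y^2/32}$.

**Fact 2** (noncommutative Stein inequality [13], with the constant from [14]; see [15, Theorems 3 and 6]). For bounded random vectors $w_u\in\mathbb R^d$ and $r\ge2$,
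$$\mathbb E\big\|[\mathbb E_1w_1,\dots,\mathbb E_Tw_T]\big\|_{S_r}^r\le(Cr)^r\,\mathbb E\big\|[w_1,\dots,w_T]\big\|_{S_r}^r,$$
where $\|\cdot\|_{S_r}$ is the Schatten norm. This is the cited inequality applied to the matrices $e_1w_u^T$.

**Fact 3** (Doob's inequality and its dual). For nonnegative variables and $r\ge1$,
$$\mathbb P(\max_u\mathbb E_u\xi>y)\le\mathbb E\xi/y,\qquad\Big\|\sum_u\mathbb E_u\xi_u\Big\|_{L^r}\le r\Big\|\sum_u\xi_u\Big\|_{L^r}.$$

Call a nonzero vector *flat* if it is $s$-sparse with entries in $\{0,\pm1\}$. As in [16], flat vectors suffice. Suppose $c$ has sorted magnitudes $c_1^*\ge\dots\ge c_s^*\ge c^*_{s+1}=0$. Then $c=\sum_r(c_r^*-c_{r+1}^*)c^{(r)}$, where $c^{(r)}$ holds the signs of the $r$ largest entries. For $s\le n$,
$$\sum_r(c_r^*-c_{r+1}^*)\|c^{(r)}\|\le\sum_r c_r^*/\sqrt r\le\sqrt L\,\|c\|.\tag{2}$$
Hence a bilinear bound for flat vectors extends to sparse vectors on the same supports, at the cost of a factor $L$.

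**Setting.** Let $L\ge8$ and $d,m,m',T,s\le e^L$. Let $(\mathcal H_u)$ be a filtration, and suppose that for $u=1,\dots,T$:

- $\varepsilon_u$ is $\mathcal H_{u+1}$-measurable and is a fair sign given $\mathcal H_u$.
- $A_u\in\mathbb R^{d\times m}$ is $\mathcal H_u$-measurable.
- $A_u^T\Psi$ is $\mathcal H_u$-measurable, where $\Psi$ is a bounded random $d\times m'$ matrix with columns $\psi_i$.

Put
$$V(a)=[A_1a,\dots,A_Ta],\qquad\beta(a,b)=\sum_u\varepsilon_u\langle A_ua,\Psi b\rangle,$$
and assume $\|V(e_j)\|\le1$ for all $j$.

The columns of $\Psi$ are partitioned into deterministic *classes*. A set of columns is *admissible* if it has at most $s$ elements, all from different classes. A vector is admissible if its support is. Let $\mathcal A$ be a deterministic family of flat vectors in $\mathbb R^m$.

**Lemma 1.** *Let $M\ge1$. Let $\mathcal G$ be an event on which, for all $a\in\mathcal A$, all admissible flat $b$, and all admissible sets $B$,*
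$$\|\Psi b\|^2\le M\|b\|^2,\tag{H1}$$
$$\sum_{i\in B}\|V(a)^T\psi_i\|^2\le MsL\|a\|^2.\tag{H2}$$
*Then, with the maximum taken over these $a$ and $b$,*
$$\mathbb P\Big(\mathcal G\cap\Big\{\max_{a,b}\frac{|\beta(a,b)|}{\|a\|\|b\|}>CL^3\sqrt{sM}\Big\}\Big)\le e^{-L^3}.$$

*Proof.* Fix support sizes $\alpha,\gamma\le s$. Let $\mathcal E$ be the event that $\mathcal G$ holds and $\beta(a,b)>\theta\sqrt{\alpha\gamma}$ for some pair with these sizes. By a union bound and the symmetry $b\mapsto-b$, it suffices to show that $\mathbb P(\mathcal E)\ge e^{-2L^3}$ forces $\theta\le CL^3\sqrt{sM}$.

Choose such a pair $(a,b)$ measurably on $\mathcal E$. For the rest of the proof, $\mathbb E$ denotes expectation under $\mathbb P(\cdot\mid\mathcal E)$.

*Step 1: selecting a predictable sequence.* Let $(q_u)$ be selected in any way, possibly with extra randomness, from a fixed list of $Q$ bounded sequences whose $u$th terms are $\mathcal H_u$-measurable. For each listed sequence, $\exp(\lambda\sum\varepsilon_uq_u-\frac{\lambda^2}2\sum q_u^2)$ has $\mathbb P$-expectation at most one. For the selected sequence, its expectation given $\mathcal E$ is therefore at most $Qe^{2L^3}$. Jensen's inequality and optimization over $\lambda>0$ give
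$$\mathbb E\sum_u\varepsilon_uq_u\le\Big(2(\log Q+2L^3)\,\mathbb E\sum_uq_u^2\Big)^{1/2}.\tag{3}$$

*Step 2: the approximations.* Given the original randomness, draw two independent i.i.d. sequences of indices, uniformly from $\operatorname{supp}a$ and from $B=\operatorname{supp}b$. Let $a^k$ be $\alpha/k$ times the sum of $a_je_j$ over the first $k$ draws. Define $b^k$ in the same way, with $\gamma$ in place of $\alpha$.

For fixed $k$, let $Y$ be the list of the first $k$ signed draws from $a$. Put
$$\mathbb E_u=\mathbb E[\,\cdot\mid\mathcal H_u,Y],\qquad\bar a_u=\mathbb E_ua,$$
$$p_u=\langle A_ua,\Psi b\rangle,\qquad q_u^k=\langle A_u\bar a_u,\Psi b^k\rangle.$$
For each value of $Y$, the vector $\bar a_u$ has a bounded $\mathcal H_u$-measurable version on the original space. Thus $q^k$ is selected from at most $(2m)^k(2m')^k\le e^{4kL}$ sequences of the kind allowed in Step 1. Likewise, $(p_u)$ is selected from at most $e^{4sL}$.

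We claim that
$$\mathbb E\sum_u(p_u-q_u^k)^2\le CL^3\alpha\gamma sM/k.\tag{4}$$
To prove it, write
$$p_u-q_u^k=\langle A_u(a-\bar a_u),\Psi b\rangle+\langle A_u\bar a_u,\Psi(b-b^k)\rangle.$$

*Step 3: the first term.* Put $w_u=A_u(a-a^k)$. Since $A_ua^k$ is measurable given $(\mathcal H_u,Y)$, we have $A_u(a-\bar a_u)=w_u-\mathbb E_uw_u$.

Apply Fact 1 given the original randomness. It shows that the spectral norm of $[w_u]_u=V(a)-V(a^k)$ has $L$th moment at most $(C\alpha\sqrt{L/k})^L$. Since $d^{1/L}\le e$, Fact 2 with $r=L$ gives
$$\mathbb E\big\|[w_u-\mathbb E_uw_u]_u\big\|^2\le CL^3\alpha^2/k.$$
By (H1), the expected sum of squares of the first term is at most $CL^3\alpha^2\gamma M/k$.

*Step 4: the second term.* Put $X_{ui}=\langle A_ua,\psi_i\rangle$. Since $A_u^T\Psi$ is $\mathcal H_u$-measurable, $\langle A_u\bar a_u,\psi_i\rangle=\mathbb E_uX_{ui}$. Averaging over the draws from $b$ bounds the expected sum of squares of the second term by
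$$\frac\gamma k\,\mathbb E\sum_{i\in B}\sum_u(\mathbb E_uX_{ui})^2.\tag{5}$$

Let $\mu=ML\alpha$. For each class $\kappa$, put
$$\xi_\kappa=\Big(\max_{i\in\kappa}\sum_uX_{ui}^2-\mu\Big)_+.$$
By (H2), fewer than $s$ of these numbers are positive, and $\sum_\kappa\xi_\kappa\le s\mu$. For $i\in\kappa$, the conditional Cauchy–Schwarz inequality gives
$$(\mathbb E_uX_{ui})^2\le\mathbb E_u\Big[\frac{X_{ui}^2}{\mu+\xi_\kappa}\Big]\,(\mu+\mathbb E_u\xi_\kappa).$$
Since $B$ is admissible, the double sum in (5) is at most $s\mu\,UU'$, where
$$U=\max_i\sum_u\mathbb E_u\Big[\frac{X_{ui}^2}{\mu+\xi_{\kappa(i)}}\Big],\qquad U'=1+\sum_\kappa\max_u\mathbb E_u\Big[\frac{\xi_\kappa}{s\mu}\Big].$$

For each $i$, the fractions in $U$ sum to at most one. Fact 3 therefore gives $(\mathbb EU^L)^{1/L}\le(m')^{1/L}L\le eL$.

Each maximum in $U'$ lies in $[0,1]$. Integrating Doob's tail bound over $[1/m',1]$ bounds its mean by $1/m'+L\,\mathbb E\xi_\kappa/(s\mu)$. Hence $\mathbb EU'\le2+L$. Also $1\le U'\le2e^L$, so $(U')^{L/(L-1)}\le CU'$.

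Hölder's inequality now gives $\mathbb E[UU']\le CL^2$. Thus (5) is at most $CL^3\alpha\gamma sM/k$, which proves (4).

*Step 5: chaining.* Let $k_*$ be the least power of two that is at least $s$. Telescope along
$$0,\ q^1,\ q^2,\ q^4,\ \dots,\ q^{k_*},\ (p_u).$$
Note that $\sum_up_u^2\le\|V(a)\|^2\|\Psi b\|^2\le\alpha^2\gamma M$. Together with (4), this shows that the increment at level $k$ has expected sum of squares at most $CL^3\alpha\gamma sM/k$. It is selected from at most $e^{CkL}$ sequences. By (3),
$$\theta\sqrt{\alpha\gamma}\le\mathbb E\beta(a,b)\le C\sum_{k=1,2,4,\dots,k_*}\sqrt{\frac{(kL+L^3)L^3\alpha\gamma sM}{k}}\le CL^3\sqrt{\alpha\gamma sM}.\qquad\blacksquare$$

## Appendix B: Proof of Theorem 1

The hypothesis implies $s\le n$ and $L\ge8$. Add empty steps so that $T\le2mn$ is a power of two. For an interval $I$ of steps, put $\Delta_I=\sum_{u\in I}\Delta_u$. In this appendix, all classes are singletons and $\mathcal A$ contains all flat vectors.

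*Step 1: symmetrization.* We use a tangent sequence [17]. With an independent uniform variable $U_u$, draw $\Delta_u'$ from the conditional law of $\Delta_u$ given $\mathcal F_{u-1}$. Take further independent fair signs $\varepsilon_u$, and put
$$A_u=\varepsilon_u(\Delta_u-\Delta_u')/2,\qquad\mathcal H_u=\sigma(\mathcal F_{u-1},U_{<u},\varepsilon_{<u},A_u).$$
The difference $\Delta_u-\Delta_u'$ is symmetric given $(\mathcal F_{u-1},U_{<u},\varepsilon_{<u})$. Hence $\varepsilon_u$ is fair given $\mathcal H_u$.

The matrix $A_u$ is supported on $\mathcal B_u$ and has entries in $[-1,1]$. So $V(e_j)$ has at most one nonzero entry in each row and column, and $\|V(e_j)\|\le1$. Moreover, $A_ua$ is $s$-sparse for flat $a$, and
$$\sum_u(A_ua)_t^2\le\|a\|^2\quad\text{for every row }t.\tag{6}$$

If $\Psi$ is $\mathcal F_T$-measurable, then
$$\sum_u\langle\Delta_ua,\Psi b\rangle=2\,\mathbb E[\beta(a,b)\mid\mathcal F_T].\tag{7}$$
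In both applications below, $\mathcal G\in\mathcal F_T$ and $|\beta(a,b)|\le ns\|a\|\|b\|\le e^L\|a\|\|b\|$. By Markov's inequality, the bad event of Lemma 1 has conditional probability at most $e^{-L}$ given $\mathcal F_T$, except with probability $e^{L-L^3}$. So the bound of Lemma 1 also holds for the left side of (7), with failure probability $e^{L-L^3}$. This remains true if some steps are zeroed or placed in separate blocks of rows.

*Step 2: small submatrices.* Keep only the steps in a dyadic interval $I$, and take $\Psi$ to be the $n\times n$ identity. By (6), conditions (H1) and (H2) hold with $M=1$. Apply Step 1 and (2) to each dyadic interval. Except with probability $2Te^{L-L^3}$,
$$\text{every submatrix of every such }\Delta_I\text{ of size at most }s\times s\text{ has norm at most }CL^4\sqrt s.\tag{8}$$

*Step 3: induction over time scales.* Let $I^-$ and $I^+$ be the earlier and later halves of $I$. With sums over dyadic intervals, put
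$$\beta_h(a,b)=\sum_{|I|=2^h}\langle\Delta_{I^+}a,\Delta_{I^-}b\rangle.$$
Expanding squares and using the row condition gives
$$\sum_{|I|=2^h}\|\Delta_Ic\|^2=\sum_jc_j^2\|\phi_j\|^2+2\sum_{h'=1}^h\beta_{h'}(c,c).\tag{9}$$
We show by induction on $h\le\log_2T\le L$ that
$$|\beta_h(a,b)|\le CL^{13/2}\sqrt{sn}\,\|a\|\|b\|\quad\text{for all flat }a,b.\tag{10}$$

Let $\mathcal G$ be the event that (8) holds and (10) holds at all smaller scales. Stack the matrices $\Delta_{I^-}$, $|I|=2^h$, to form $\Psi$. Place $A_u$ in block $I$ if $u\in I^+$, and zero the other steps. Then $A_u^T\Psi$ is $\mathcal H_u$-measurable, and the left side of (7) equals $\beta_h(a,b)$.

On $\mathcal G$, identity (9) at scale $h-1$ gives
$$\|\Psi b\|^2\le\big(n+CL^{15/2}\sqrt{sn}\big)\|b\|^2\le2n\|b\|^2.$$
Since $A_ua$ is $s$-sparse, (8) and (6) give
$$\sum_{i\in B}\|V(a)^T\psi_i\|^2=\sum_u\sum_{i\in B}\langle A_ua,\psi_i\rangle^2\le CL^8s\sum_u\|A_ua\|^2\le CL^8sn\|a\|^2.$$
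Thus (H1) and (H2) hold with $M=CL^7n$, where the constant does not depend on $h$. Step 1 yields (10), with an added failure probability of $e^{L-L^3}$.

Finally, (2), (9) and (10) bound the left side of (1) by $CL^{17/2}\sqrt{sn}\,\|c\|^2\le\delta n\|c\|^2$. The total failure probability is at most $(2T+L)e^{L-L^3}\le e^{-L^2}$. $\blacksquare$

## Appendix C: Proof of Theorem 2

Here (H2) is verified through a counting property of shifts. The symbol $\triangle$ denotes symmetric difference.

**Lemma 2.** *Let $\mathcal X$ be a finite family of nonempty finite subsets of $\mathbb Z$. At most $4|\mathcal X|\log_2|\mathcal X|$ pairs $(U,U')\in\mathcal X^2$ satisfy $U'=U\triangle(U+d)$ for some $d\ne0$.*

*Proof.* By reflection, it suffices to count the pairs with $d>0$ and double the result. For such a pair, $\min U'=\min U$ and $\min(U\triangle U')=\min U+d$.

Let $i$ be the least integer that belongs to some but not all members of $\mathcal X$. Split $\mathcal X$ according to whether a set contains $i$. If the split separates a pair, then $d=i-\min U=i-\min U'$.

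For fixed $d$, the map $U\mapsto U\triangle(U+d)$ is injective on finite sets. So either member of a separated pair determines the other, and each set on the smaller side lies in at most two separated pairs. Now recurse on both sides. Each set is on the smaller side at most $\log_2|\mathcal X|$ times. $\blacksquare$

*Step 1: a larger class.* Let $\mathcal W$ be the class of arrays with at most $m$ columns of the form
$$\phi_j(t)=\mathbf 1_{\Omega_j}(t)\chi_{S_j}(t),\qquad|\Omega_j|\le n,$$
where the deterministic sets $S_j$ need not be distinct. Columns with equal sets form a class. Put
$$\operatorname{dev}\Phi=\max_{c\ \mathrm{admissible},\ \|c\|=1}\frac1n\Big|\|\Phi c\|^2-\sum_jc_j^2|\Omega_j|\Big|,\qquad\pi(y)=\sup_{\Phi\in\mathcal W}\mathbb P(\operatorname{dev}\Phi>y).$$
We will prove that
$$\pi(\delta y/2)\le(m+1)\pi(y)+2me^{-L^3}\qquad(y\ge1).\tag{11}$$

This suffices. Since $\operatorname{dev}\Phi\le s$ always, we can start at the least power of two $y\ge s$, where $\pi(y)=0$, and halve repeatedly. At most $L$ uses of (11) give
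$$\pi(\delta)\le2m(m+2)^Le^{-L^3}\le e^{-L^2}.$$
When the sets are distinct, every $s$-sparse vector is admissible, and the theorem follows.

*Step 2: derived arrays.* Fix $\Phi\in\mathcal W$. For $S_j\ne S_i$, let $d_{ji}=\min(S_j\triangle S_i)$. Let $\Phi^{(i)}$ be the array with columns
$$u\mapsto\phi_j(u+d_{ji})\,\phi_i(u+d_{ji}),\qquad\text{for all }j\text{ with }S_j\ne S_i.$$
Then $\Phi^{(i)}\in\mathcal W$. Its columns $j$ and $j'$ are in the same class exactly when $S_j\triangle S_i$ and $S_{j'}\triangle S_i$ are translates.

Let $\mathcal G$ be the event that $\Phi$ and all $\Phi^{(i)}$ have deviation at most $y$. Its complement has probability at most $(m+1)\pi(y)$.

*Step 3: a partition of the pairs of columns.* We use a variant of heavy-path decomposition [18]. Let $J$ be a set of indices whose sets are not all equal. Split $J$ at the least integer on which its sets disagree, and keep the larger part. Repeat until all remaining sets equal one set $P$.

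Give each $j\in J$ the key $d_j=\min(S_j\triangle P)$, with $\min\emptyset=\infty$. The indices with a given finite key form one discarded part, so there are at most $|J|/2$ of them.

Split $J$ at a median key into $J^<,J^=,J^>$. Record the rectangles $(J^<,J^=\cup J^>)$ and $(J^=,J^>)$, omitting empty ones. Each of the three parts has at most $|J|/2$ indices or consists of equal sets. Recurse on the parts, starting from the set of all columns.

This produces at most $2m$ rectangles $(J_1,J_2)$, with three properties:

- Every unordered pair of indices with different sets is covered exactly once.
- Every index occurs in at most $2\log_2m\le L$ rectangles.
- Each rectangle comes with a set $P$ for which all keys in $J_1$ are smaller than all keys in $J_2$.

For admissible $c$, it follows that
$$\|\Phi c\|^2-\sum_jc_j^2|\Omega_j|=2\sum_{(J_1,J_2)}\langle\Phi c_{J_1},\Phi c_{J_2}\rangle.\tag{12}$$

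*Step 4: one rectangle.* Take $\varepsilon_u=x_u$ and $\mathcal H_u=\sigma(x_w:w<u)$. For $j\in J_1$ and $i\in J_2$, put
$$A_u(t,j)=\mathbf 1\{t=u+d_j\}\,x_u\,\chi_P(t)\phi_j(t),\qquad\psi_i=\chi_P\phi_i.$$
At most $mn$ values of $t$, and of $u$, are involved.

The latest variable in $\chi_{S_j\triangle P}(u+d_j)$ is $x_u$, so $A_u$ is $\mathcal H_u$-measurable. Since $d_i>d_j$, the value $\psi_i(u+d_j)$ is also $\mathcal H_u$-measurable, and hence so is $A_u^T\Psi$. Each $V(e_j)$ is a signed partial permutation matrix. Finally, $\beta(a,b)=\langle\Phi a,\Phi b\rangle$.

Let $\mathcal A$ be the family of flat vectors on $J_1$ that are admissible for $\Phi$. On $\mathcal G$, every admissible $b$ satisfies $\|\Psi b\|^2\le2yn\|b\|^2$.

For (H2), note that $d_{ji}=d_j$, so $\|V(a)^T\psi_i\|=\|\Phi^{(i)}a\|$. Suppose the classes of $\Phi^{(i)}$ meet $\operatorname{supp}a$ in sets of sizes $n_\kappa$. Keep one uniformly chosen entry of $a$ in each such set and multiply it by $n_\kappa$. The resulting vector is admissible for $\Phi^{(i)}$ and has mean $a$. By convexity, on $\mathcal G$,
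$$\|\Phi^{(i)}a\|^2\le2yn\sum_\kappa n_\kappa^2.$$

Summed over $i$ in an admissible set $B$, the quantity $\sum_\kappa n_\kappa^2$ counts the triples $(j,j',i)$ with $j,j'\in\operatorname{supp}a$ and $i\in B$ such that
$$S_{j'}\triangle S_i=(S_j\triangle S_i)+d\quad\text{for some }d.$$
Fix $j$. There are at most $s$ triples with $j'=j$. In every other triple $d\ne0$, and the sets $U=S_j\triangle S_i$ and $U'=S_j\triangle S_{j'}$ satisfy $U'=U\triangle(U+d)$. By admissibility, these sets determine $(i,j')$. They belong to a family of at most $2s$ nonempty sets, so Lemma 2 bounds the number of triples for this $j$ by $CsL$.

Hence (H1) and (H2) hold with $M=Cyn$.

*Step 5: conclusion.* Apply Lemma 1 and (2) to every rectangle. On $\mathcal G$, except with probability $2me^{-L^3}$, each inner product in (12) has magnitude at most $CL^4\sqrt{syn}\,\|c_{J_1}\|\|c_{J_2}\|$. Each index occurs in at most $L$ rectangles, so
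$$\operatorname{dev}\Phi\le CL^5\sqrt{sy/n}\le\delta y/2.$$
This proves (11). $\blacksquare$

## Appendix D: The Remaining Proofs

**Proof of Corollary 1.** Consider the matrix formed by any $n$ regressors.

In Model F, it is a causal array. The batch of step $(u,k)$ consists of the positions $((k,u+j),j)$ that are present. After empty steps are dropped, at most $mn$ steps remain.

In Model W, suppose only the signs with $\beta\le\beta_0$ occur. Place $x_{k,\beta}(t)$ at position $N\beta_0t+\beta_0k+\beta$ of a single sequence. The matrix then has the form in Theorem 2.

The weights $\omega$ are a convex combination of uniform weights on $n$-element sets. Let $D(\omega)$ be the maximum of $|c^T(\hat{\boldsymbol R}-\operatorname{diag}\hat{\boldsymbol R})c|$ over $2s$-sparse unit vectors. It is convex in $\omega$ and at most $2s$. Theorems 1 and 2, with parameters $2s$ and $\delta/4$, give
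$$\mathbb E(D(\omega)-\delta/4)_+\le2se^{-L^2}.$$
So $D(\omega)\le\delta/2$, except with probability $(8s/\delta)e^{-L^2}\le e^{-2L}$.

The passage to general $c$ is standard [11]. Split $c$ into blocks of $s$ entries in order of decreasing magnitude. The norms of the blocks sum to at most $\|c\|+\|c\|_1/\sqrt s$. Expanding the form over pairs of blocks bounds it by $\frac\delta2(\|c\|+\|c\|_1/\sqrt s)^2$, which gives the claim. $\blacksquare$

**Proof of Corollary 2.** As in [19], sample $Q=\lceil e^{6L}\rceil$ terms of each Walsh series, with probabilities proportional to their absolute coefficients. Some outcome gives a polynomial with at most $Q$ terms, Walsh norm at most $K$, and root-mean-square error at most $Ke^{-3L}$. Fix these approximations.

Each product of two features changes by at most $2K^2e^{-3L}$ in mean absolute value. This bounds the change in each entry of $\boldsymbol R$. By Markov's inequality, every entry of $\hat{\boldsymbol R}$ changes by at most $K^2e^{-L}$, except with probability $2m^2e^{-2L}$.

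The combination of the new features with coefficients $h$ has a monomial coefficient vector $c$. It satisfies $\|c\|_1\le K\|h\|_1$, and $\|c\|^2$ is the second moment of that combination. Apply Corollary 1 to the at most $mQ$ monomials, with $\delta/2$ and $26L$ in place of $\delta$ and $L$. The approximation adds at most
$$2e^{-L}K^2\|h\|_1^2\le\delta K^2\|h\|_1^2/(2s).$$
The total failure probability is at most $e^{-L}$. $\blacksquare$

**Proof of Proposition 1.** Let $s=2^r$, and take a prime $q$ with $s<q<2s$. Give each row $t$ an independent uniform type $\kappa(t)\in\mathbb F_2^r$ and an independent fair sign $\eta_t$. The first $s$ columns are $\eta_t(-1)^{\langle v,\kappa(t)\rangle}$, for $v\in\mathbb F_2^r$.

Split the rows of each type into as few groups of size at most $s$ as possible. Give each group $G$ fresh fair signs $x_{G,i}$, $i\in\mathbb Z_q$. If $t$ is the $l$th row of $G$, its remaining $q$ entries are $\eta_tx_{G,j+l}$, for $j\in\mathbb Z_q$.

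Property 1 is immediate unless both columns are among the last $q$. In that case, the products within a group correspond to at most $q-1$ distinct edges of a $q$-cycle. They are therefore independent fair signs.

By a Chernoff bound, every type occurs at most $s$ times with probability at least $1-se^{-s/6}$. The sum of the last $q$ columns is then $\eta_t$ times a function of $\kappa(t)$. It thus lies in the span of the first $s$ columns, which proves property 2.

For the comment on Definition 1, reveal the first $s$ columns one row at a time, and then reveal the signs $x_{G,i}$ one at a time. Only the first batches violate the row condition, and their entries are centered and uncorrelated. $\blacksquare$

**Proof of Theorem 3.** For $t\ge t_0$, the weights of the observations in $\bar{\boldsymbol R}_k$ sum to one and are at most $1/n$. By Corollary 1 with $\delta=\rho/16$, every principal submatrix of $\bar{\boldsymbol R}_k-\bar{\boldsymbol D}_k$ of size at most $3s$ has norm at most $\rho/4$, except with probability $e^{-2L}$.

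Each entry of $\boldsymbol\eta=\bar{\boldsymbol p}_k-\bar{\boldsymbol R}_k\boldsymbol h_*$ is a sub-Gaussian martingale sum with variance proxy at most $\sigma^2/n$. Hence $\|\boldsymbol\eta\|_\infty\le2\sigma\sqrt{L/n}$, except with probability $2me^{-2L}\le e^{-L}$. Take a union bound over the $J$ instants.

Let $\boldsymbol g$ be the argument of $\mathcal T_s$ in Table I. Then
$$\boldsymbol g-\boldsymbol h_*=\bar{\boldsymbol D}_k^{-1}\big[(\bar{\boldsymbol D}_k-\bar{\boldsymbol R}_k)(\boldsymbol h_k(t-1)-\boldsymbol h_*)+\boldsymbol\eta\big].$$
Let $\Gamma$ be the union of the supports of $\boldsymbol h_*$, $\boldsymbol h_k(t-1)$ and $\boldsymbol h_k(t)$. Since $\boldsymbol h_k(t)$ is a best $s$-term approximation of $\boldsymbol g_\Gamma$,
$$\|\boldsymbol h_k(t)-\boldsymbol h_*\|\le2\|(\boldsymbol g-\boldsymbol h_*)_\Gamma\|\le\tfrac12\|\boldsymbol h_k(t-1)-\boldsymbol h_*\|+\frac{4\sigma}\rho\sqrt{\frac{3sL}n}.$$
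Iterating $J$ times completes the proof. $\blacksquare$
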